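# Internal Regret in On-line Portfolio Selection: A Proof by Exact Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stoltz and Lugosi (2005) showed that an investor in $N$ stocks can keep the regret against all linear modifications of his or her own portfolios below $N(N-1)\ln(n+1)+1$ after $n$ periods, whatever the market does. This note derives the theorem from an identity. We describe a strategy whose wealth is exactly the average of $(n+1)^{N(N-1)}$ modified wealths, one of which may be prescribed at will. The proof uses a geometric sum and elementary linear algebra. It needs no integral, volume computation, approximation of the comparator, or tuning parameter. The strategy does not depend on the time horizon, and the additive constant disappears from the bound.

## 1. Introduction

Internal regret compares a decision maker with modified versions of itself, see Foster and Vohra (1999) and Hart and Mas-Colell (2000). Stoltz and Lugosi (2005) brought this notion to sequential investment. Their most general result, Theorem 7 of their paper, is the one considered here. It bounds the regret against all linear maps of the simplex into itself by $N(N-1)\ln(n+1)+1$, with no assumption on the market. These maps include the transfers from one stock to another and the constant maps. The theorem therefore controls both the ordinary internal regret and the regret against the constantly rebalanced portfolios of Cover (1991).

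The original proof has two parts. First, a fixed point equation makes the investor's wealth equal to a mixture of modified wealths. Second, this mixture is compared with the best modification by the method of Blum and Kalai (1999). One shrinks the set of stochastic matrices towards the comparator, computes the measure of the shrunken set, bounds the wealth lost on it, and chooses the shrinking factor to balance the two effects.

Later general results retain this second part. The reduction of Gordon, Greenwald, and Marks (2008) may be combined with the continuous exponential weights of Hazan, Agarwal, and Kale (2007), but the latter are analyzed by the same volume argument. The other standard approach to universal portfolios, due to Cover and Ordentlich (1996), expands the wealth over sequences of stocks and compares each term with a Dirichlet integral. See Bhatt, Ryu, and Kim (2022) for a review.

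We keep the fixed point idea of Stoltz and Lugosi and replace the second part by an equality. When stochastic matrices are parametrized by angles, the modified wealth is a trigonometric polynomial of degree at most $n$. Its average over a regular grid with $n+1$ points per angle does not change when the grid is translated. Hence the grid may be moved, in hindsight, so that it passes through the best matrix.

The tools are classical. The averaging identity is the usual quadrature formula on the circle, and the inequality it yields for nonnegative trigonometric polynomials is, in one variable, due to Fejér (1916). The parametrization is the familiar stick-breaking one. Quadrature has also served to compute one-parameter universal portfolios exactly, see Saha and Ramdas (2026) and Orabona (2026). We are not aware of an earlier use of a translated grid to prove the regret bound.

Section 2 fixes the notation and Section 3 contains the whole proof. Section 4, which is not needed for the main result, adds sharper guarantees for two smaller comparison classes.

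## 2. Sequential portfolio selection: generalized internal regret

There are $N\ge 2$ stocks, and $\mathcal X$ is the probability simplex in $\mathbb R^N$. In period $t$ the investor chooses $\mathbf P_t\in\mathcal X$ as a function of the past market vectors, and then observes the market vector $\mathbf x_t\in[0,\infty)^N$. Let $\mathcal A$ be the set of column-stochastic $N\times N$ matrices. The wealth of the investor and the wealth of the modification $\mathbf A\in\mathcal A$ are

$$
W_n=\prod_{t=1}^n \mathbf P_t\cdot\mathbf x_t ,
\qquad
W_n^{\mathbf A}=\prod_{t=1}^n (\mathbf A\mathbf P_t)\cdot\mathbf x_t ,
$$

with $W_0=W_0^{\mathbf A}=1$. The *generalized internal regret* is $\max_{\mathbf A\in\mathcal A}\ln (W_n^{\mathbf A}/W_n)$. We write $d=N(N-1)$.

## 3. A strategy with small generalized internal regret

### 3.1. Averaging over a grid

A *trigonometric polynomial of degree at most $n$* (in each variable) is a function on $\mathbb R^d$ of the form

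$$
f(\theta)=\sum_{k\in\{-n,\dots,n\}^d}c_k\,e^{\mathrm i\,k\cdot\theta}.
$$

Denote its constant coefficient by $\langle f\rangle=c_0$, and let $G_n=\frac{2\pi}{n+1}\{0,\dots,n\}^d$.

**Lemma 1.** If $f$ has degree at most $n$, then for every $\theta\in\mathbb R^d$,

$$
\langle f\rangle=\frac1{(n+1)^d}\sum_{g\in G_n}f(\theta+g).
$$

In particular, $f\ge0$ implies $\langle f\rangle\ge0$.

*Proof.* By linearity it suffices to consider $f(\theta)=e^{\mathrm i k\cdot\theta}$. The case $k=0$ is clear. Otherwise $0<|k_l|\le n$ for some $l$, and the sum over $G_n$ has the factor $\sum_{r=0}^n e^{2\pi\mathrm i\,k_l r/(n+1)}=0$. ∎

### 3.2. The strategy and its regret

Take $d$ angles $\theta=(\theta_{ij})$, where $1\le i<N$ and $1\le j\le N$. Put $u_{ij}=(1+\cos\theta_{ij})/2$ for $i<N$, put $u_{Nj}=1$, and define the matrix $\mathbf A(\theta)$ by

$$
A_{ij}(\theta)=u_{ij}\prod_{l<i}(1-u_{lj}). \tag{1}
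$$

In words, the capital in stock $j$ is offered to stocks $1,\dots,N$ in turn, and stock $i$ takes the fraction $u_{ij}$ of what is left. Thus $\mathbf A(\theta)\in\mathcal A$. Every $\mathbf A\in\mathcal A$ arises in this way: for $i<N$ take $u_{ij}=A_{ij}/(A_{ij}+\dots+A_{Nj})$, reading $0/0$ as $0$.

Each angle occurs at most once in (1), so the entries of $\mathbf A(\theta)$ have degree at most one. Consequently,

$$
F_t(\theta)=W_t^{\mathbf A(\theta)}
$$

is a nonnegative trigonometric polynomial of degree at most $t$.

At the start of period $t$, the investor knows $F_{t-1}$ and forms, entry by entry, the matrix $\mathbf M_t=\langle F_{t-1}(\theta)\mathbf A(\theta)\rangle$. Its entries are nonnegative by Lemma 1, and each of its columns sums to $\langle F_{t-1}\rangle$. The investor chooses $\mathbf P_t\in\mathcal X$ such that

$$
\mathbf M_t\mathbf P_t=\langle F_{t-1}\rangle\,\mathbf P_t , \tag{2}
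$$

which is possible by Lemma 2 below.

**Theorem 1.** For all market sequences, all $n$, and all $\mathbf A\in\mathcal A$, the strategy (2) satisfies $W_n^{\mathbf A}\le(n+1)^{N(N-1)}W_n$. That is, unless all these wealths vanish,

$$
\max_{\mathbf A\in\mathcal A}\ln\frac{W_n^{\mathbf A}}{W_n}\le N(N-1)\ln(n+1).
$$

*Proof.* We have $F_t(\theta)=F_{t-1}(\theta)\,(\mathbf A(\theta)\mathbf P_t)\cdot\mathbf x_t$. Taking constant coefficients and using (2),

$$
\langle F_t\rangle=(\mathbf M_t\mathbf P_t)\cdot\mathbf x_t=\langle F_{t-1}\rangle\;\mathbf P_t\cdot\mathbf x_t .
$$

As $F_0=1$, it follows that $\langle F_n\rangle=W_n$. Now write $\mathbf A=\mathbf A(\theta)$. By Lemma 1,

$$
(n+1)^d\,W_n=\sum_{g\in G_n}W_n^{\mathbf A(\theta+g)} . \tag{3}
$$

All terms of the sum are nonnegative, and the term $g=0$ is $W_n^{\mathbf A}$. ∎

The solvability of (2) amounts to the existence of a stationary distribution for a finite Markov chain. We include the standard argument.

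**Lemma 2.** Let $\mathbf M$ be an $N\times N$ matrix with nonnegative entries whose columns all sum to $c$. Then $\mathbf M\mathbf P=c\mathbf P$ for some $\mathbf P\in\mathcal X$.

*Proof.* The rows of $\mathbf M-c\mathbf I$ add up to the zero vector, so $\mathbf M\mathbf v=c\mathbf v$ for some real $\mathbf v\ne0$. Taking absolute values componentwise gives $\mathbf M|\mathbf v|\ge c|\mathbf v|$. The components on each side add up to $c\|\mathbf v\|_1$, so equality holds. Take $\mathbf P=|\mathbf v|/\|\mathbf v\|_1$. ∎

This completes the proof of Theorem 7 of Stoltz and Lugosi (2005), with a bound smaller by one.

*Remark. (The time horizon.)* Identity (3) has the same form as the wealth of their generalized buy-and-hold strategy, which is a plain average over a finite pool of modifications. Here the pool depends on $n$ and on the comparator. The investor needs to know neither, because the constant coefficient does not refer to any grid.

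*Remark. (Computation.)* The entries of $F_{t-1}(\theta)\mathbf A(\theta)$ have degree at most $t$, so

$$
\mathbf M_t=\frac{1}{(t+1)^{d}}\sum_{g\in G_t}F_{t-1}(g)\,\mathbf A(g).
$$

Thus $\mathbf P_t$ is obtained exactly from a finite sum and a Gaussian elimination. The number of arithmetic operations is polynomial in $t$ for fixed $N$. Like a direct implementation of the original strategy, this is impractical for large $N$.

## 4. A generalization: smaller internal and external regrets

Let $\mathbf E^{i\to j}\in\mathcal A$ move all capital from stock $i$ to stock $j$ and leave the rest in place, and let $W_n^{i\to j}$ be the corresponding modified wealth. Let $S_n(\mathbf B)=\prod_{t\le n}\mathbf B\cdot\mathbf x_t$ be the wealth of the constantly rebalanced portfolio $\mathbf B\in\mathcal X$. The ordinary internal regret is $\max_{i\ne j}\ln(W_n^{i\to j}/W_n)$, and the external regret is $\max_{\mathbf B}\ln(S_n(\mathbf B)/W_n)$.

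The constant saved in Theorem 1 can be spent on better bounds for these two quantities. We pool several families of modifications, as Stoltz and Lugosi do in their GBH2 strategy.

**Theorem 2.** There is a strategy such that, for all market sequences and all $n$, $\mathbf A\in\mathcal A$, $\mathbf B\in\mathcal X$, and $i\neq j$,

$$
W_n^{\mathbf A}\le\tfrac83\,(n+1)^{d}\,W_n,\qquad
S_n(\mathbf B)\le2\,(n+1)^{N-1}\,W_n,\qquad
W_n^{i\to j}\le 8d\,W_n .
$$

*Proof.* Let $\mathbf C(\theta)$ be the matrix all of whose columns equal the first column of $\mathbf A(\theta)$. It depends on only $N-1$ angles. For each $\mathbf B\in\mathcal X$, these can be chosen so that $\mathbf C(\theta)\mathbf P=\mathbf B$ for all $\mathbf P\in\mathcal X$. For a polynomial $h$ in the entries of a matrix, define

$$
L(h)=\frac38\,\bigl\langle h(\mathbf A(\theta))\bigr\rangle+\frac12\,\bigl\langle h(\mathbf C(\theta))\bigr\rangle+\frac1{8d}\sum_{i\ne j}h(\mathbf E^{i\to j}).
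$$

Then $L$ is linear, $L(1)=1$, and all three terms are nonnegative when $h\ge0$ on $\mathcal A$.

Regard $W_t^{\mathbf A}$ as a polynomial in $\mathbf A$, and choose $\mathbf P_t$ by applying Lemma 2 to the matrix $L(W_{t-1}^{\mathbf A}\mathbf A)$. As in the proof of Theorem 1, $L(W_t^{\mathbf A})=L(W_{t-1}^{\mathbf A})\,\mathbf P_t\cdot\mathbf x_t$, so $W_n=L(W_n^{\mathbf A})$. Hence $W_n$ is at least each of the three terms. Lemma 1, with $d$ and with $N-1$ angles respectively, gives the first two inequalities. The third follows by keeping one summand. ∎

Since $8/3<e$, this strategy still has generalized internal regret at most $N(N-1)\ln(n+1)+1$.

*Remark. (Bounded markets.)* Suppose that $0<m\le x_{i,t}\le M$, and put $\rho=M/m$. Theorem 4 of Stoltz and Lugosi (2005) bounds the internal and external regrets of their B1EXP strategy by $\rho\sqrt{n\ln N}$ and $N\rho\sqrt{n\ln N}$. The strategy of Theorem 2 meets both bounds without knowing $n$, $m$, or $M$, although it is much more expensive to compute than B1EXP.

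Indeed, its internal regret is at most $\ln(8d)\le4\ln N$, and trivially at most $n\ln\rho$. It is therefore at most the geometric mean of these two numbers, which is at most $\rho\sqrt{n\ln N}$ because $4\ln\rho\le\rho^2$. For $n\ge1$, its external regret is at most $N\ln(n+1)\le N\sqrt{n\ln2}$. The last inequality is checked directly for $n\le4$. It extends to larger $n$ by comparing derivatives, since $2\sqrt s/(1+s)\le4/5<\sqrt{\ln2}$ for $s\ge4$.
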